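# Momentum makes Langevin optimization minimax optimal: discontinuous stochastic gradients, descent fields and portfolio CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing Conditional-Value-at-Risk (CVaR) over softmax portfolio weights is a non-convex problem with a discontinuous stochastic gradient. We show that the quadratically regularized version, recently studied with stochastic gradient Langevin dynamics (SGLD), is NP-hard. With a box constraint in place of the penalty, the problem has a *descent field*: a bounded Lipschitz vector field along which the derivative of the objective dominates the optimality gap. This field is not a gradient, and the algorithm does not know it.

We determine the complexity of stochastic optimization under this condition. Suppose that the field is bounded by $D$ and is $\Lambda$-Lipschitz, and that the stochastic gradient has second moment at most $G^2$. Then, at low temperature, the last iterate of stochastic gradient Hamiltonian Monte Carlo (SGHMC) has expected excess risk $\mathcal O(GD\sqrt{\Lambda/n})$. No smoothness or semi-convexity is needed. We prove a matching lower bound for all stochastic first-order algorithms.

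The momentum is essential. On a smooth problem in this class SGHMC needs $\mathcal O(\epsilon^{-2})$ steps, while SGLD needs $\Omega(\epsilon^{-3})$ steps for every adaptive choice of temperatures and of stepsizes in the usual range. As applications, we obtain a CVaR bound whose iteration count is independent of the number of assets, and the optimal complexity $\mathcal O(\epsilon^{-2})$ for constrained problems that are convex in unknown smooth coordinates.

## 1 Introduction

Let $X=(X^1,\dots,X^N)$ be a vector of asset losses, let $A_N$ be the probability simplex and let $\bar q\in(0,1)$. By [2], the CVaR of a portfolio $a\in A_N$ is $\mathrm{CVaR}(a)=\min_\eta F(\eta,a)$, where
$$F(\eta,a)=\eta+\frac1{1-\bar q}\,\mathbb E\big(\langle a,X\rangle-\eta\big)_+ .\tag{1}$$
Ding, Sabanis and Zhang [1] substitute $a=g(w)$, where $g_i(w)=e^{w_i}/\sum_je^{w_j}$, and apply SGLD to
$$V(\eta,w)=F(\eta,g(w))+\gamma(\eta^2+|w|^2).\tag{2}$$
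For an objective $U$ with stochastic gradient $H$ on a closed convex set $\Theta\subset\mathbb R^d$, SGLD is the recursion
$$\theta_{j+1}=\Pi_\Theta\Big(\theta_j-\lambda_jH(\theta_j,X_{j+1})+\sqrt{2\lambda_j/\beta_j}\,\xi_{j+1}\Big).\tag{3}$$
Here the $X_j$ are i.i.d. data and the $\xi_j$ are independent standard Gaussian vectors.

At a fixed inverse temperature $\beta$, the excess risk bound of [1] is linear in $N$. Accuracy $\epsilon$, however, requires $\beta\gtrsim N/\epsilon$, and the constants in that bound are doubly exponential in $\beta$. Two questions therefore remain.

- Which property makes a non-convex problem with discontinuous stochastic gradients tractable?
- Which Langevin algorithm makes the best use of it?

Our answer to the first question comes from (1). Since $F$ is convex, the straight line to its minimizer pulls back through the softmax to a vector field $\omega$ with
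$$\langle\nabla U(\theta),\omega(\theta)\rangle\ge U(\theta)-\inf U.\tag{4}$$
If $\omega$ were a gradient, its potential would be a Lyapunov function for (3), as the squared distance is in convex optimization. The softmax field is not a gradient.

Momentum removes the need for a potential. When $\langle\dot\theta,\omega(\theta)\rangle$ is differentiated along a second-order dynamics, the variation of $\omega$ contributes at most $\Lambda|\dot\theta|^2$, and friction absorbs this term. We show that this argument gives the optimal rate and that (3) cannot match it.

### 1.1 Literature Review

Excess risk bounds for non-convex SGLD usually pass through convergence to the Gibbs measure [3]. This approach has been extended to discontinuous one-sided Lipschitz gradients [1, 4] and to the SGHMC algorithm of [5], see [6]. Its constants are in general at least exponential in $\beta$. Vector fields were used in [7] to bound hitting times of SGLD through isoperimetry.

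Inequality (4) is Hanson's invexity condition [8], imposed only towards the optimal value. Its best-known special case is hidden convexity, where $U$ is convex after an unknown change of variables.

- Fatkhullin, He and Hu [9] prove complexity $\tilde{\mathcal O}(\epsilon^{-3})$ for constrained semi-convex problems of this kind, allowing nonsmooth changes of variables. They obtain the same exponent for smooth objectives with momentum. See also [10].
- The convex rate is known when the change of variables turns gradient descent into mirror descent [11, 12]. This corresponds to $\omega$ being a gradient.
- The closest result to ours is in [13]. There an epoch-based method attains $\mathcal O(\epsilon^{-2}\log^3(1/\epsilon))$ for smooth bi-Lipschitz changes of variables of the whole space. That result does not cover constraints, and ours does not cover its unconstrained setting.

Several of our tools are borrowed.

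- Increasing momentum gives optimal last iterates for convex problems [14], and friction of order $1/t$ is familiar from [15].
- The projected form of momentum used below was analyzed for semi-convex objectives in [16].
- Evaluating the gradient at a random point of the last step comes from [17, 18]. Like [16], these works bound measures of stationarity.
- Lyapunov functions that couple position and velocity are classical for kinetic equations [19].
- Our oracle lower bound adapts the probabilistic chain of [20].
- Our lower bound for SGLD uses transport by state-dependent noise, a mechanism known in physics from [21]. Lower bounds for SGD in terms of stationarity are given in [22].

We prove the following results.

(i) SGHMC minimizes every objective with a descent field at the rate $GD\sqrt{\Lambda/n}$ (Theorem 1). This rate is minimax optimal in all four parameters for $n\ge\Lambda^2$ (Theorem 2).

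(ii) SGLD is polynomially slower on the same class, even with adaptive tuning (Theorem 3).

(iii) Problem (2) is NP-hard (Proposition 1). Its box-constrained counterpart is solved in a number of iterations independent of $N$ (Corollary 1).

(iv) Constrained convex problems in unknown smooth coordinates are solved at the rate $n^{-1/2}$ (Proposition 2). The subgradient method with constant stepsize does not attain this rate (Theorem 4).

Section 2 treats the portfolio problem and defines the algorithm. Section 3 states the main results, Section 4 compares them with SGLD, and Section 5 considers general changes of variables. All proofs are in the appendices.

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathbf e_i$ for the coordinate vectors. The projection onto $\Theta$ is $\Pi_\Theta$, and the normal cone at $\theta$ is
$$N_\Theta(\theta)=\{\nu:\langle\nu,y-\theta\rangle\le0\text{ for all }y\in\Theta\}.$$
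Recall that $x-\Pi_\Theta x\in N_\Theta(\Pi_\Theta x)$. We set $h(\theta)=\mathbb EH(\theta,X)$ and $U_*=\inf_\Theta U>-\infty$. The value $\beta=\infty$ means that no Gaussian noise is added.

## 2 CVaR of a portfolio of $N$ assets

No analysis of (2) can give a fully polynomial bound, under the usual complexity hypothesis.

**Proposition 1.** *Fix a rational $\bar q\in(0,1)$, and consider (2) for finitely supported losses in $[-1,1]^N$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm returns $\hat\theta$ with $\mathbb EV(\hat\theta)-\inf V\le\epsilon$ in time polynomial in the input size, $1/\gamma$ and $1/\epsilon$.*

The hardness comes from the penalty, which is not convex in the portfolio weights. We therefore confine the logits by a constraint. Let $\bar q\ge1/2$, normalize the losses so that $\mathbb E\max_i|X^i|^2\le1$, and fix $\varrho>1$. Put
$$\theta=(\eta,w/\sqrt N),\qquad\Theta=\big\{\theta:|\eta|\le(1-\bar q)^{-1/2},\ w\in[0,\log\varrho]^N\big\},\qquad U(\theta)=F(\eta,g(w)).\tag{5}$$
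The attainable portfolios are those that obey a concentration limit:
$$A_N^\varrho=\{a\in A_N:\max_ia_i\le\varrho\min_ia_i\}.$$
With $I=\mathbb 1_{\{\langle g(w),x\rangle\ge\eta\}}$, the stochastic gradient has components
$$H_\eta=1-\frac I{1-\bar q},\qquad H_i=\frac{\sqrt N\,I}{1-\bar q}\,g_i(w)\big(x^i-\langle g(w),x\rangle\big).\tag{6}$$

We apply SGHMC with decreasing friction. For a general pair $(\Theta,H)$, start from $\theta_0\in\Theta$ and $v_0=0$, and set
$$\begin{aligned}p_j&=\frac1{1+\alpha_j}\Big(v_j-\lambda_jH(\theta_j-u_{j+1}v_j,X_{j+1})+\sqrt{2\alpha_j\lambda_j/\beta}\;\xi_{j+1}\Big),\\ \theta_{j+1}&=\Pi_\Theta(\theta_j+p_j),\qquad v_{j+1}=\theta_{j+1}-\theta_j.\end{aligned}\tag{7}$$
The $u_j$ are uniform on $[0,1]$, and all the variables $u_j,X_j,\xi_j$ are independent. Each step uses one stochastic gradient, evaluated at a point of $\Theta$. The *standard form* of (7) takes $u_j=0$. For $\beta=\infty$, the standard form is the projected stochastic heavy ball method.

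## 3 Assumptions and main results

Let $\Theta\subset\mathbb R^d$ be closed and convex, and let $H$ be measurable.

**Assumption 1.** For all $x,y\in\Theta$, we have $\mathbb E|H(x,X)|^2\le G^2$ and
$$U(y)-U(x)=\int_0^1\langle h(x+t(y-x)),y-x\rangle\,dt.$$

This requires no continuity of $H$ or $h$. The identity holds for subgradients of semi-convex functions. It also holds for conservative fields, such as those computed by backpropagation in ReLU networks [23].

**Assumption 2 (descent field).** There are $D>0$, $\Lambda\ge1$ and a $\Lambda$-Lipschitz map $\omega:\Theta\to\mathbb R^d$ such that, for all $\theta\in\Theta$ and $\nu\in N_\Theta(\theta)$,
$$|\omega(\theta)|\le D,\qquad\langle h(\theta),\omega(\theta)\rangle\ge U(\theta)-U_*,\qquad\langle\nu,\omega(\theta)\rangle\ge0.$$

The last inequality says that $-\omega$ does not point out of $\Theta$. A convex problem on a set of diameter $D$ satisfies the assumption with $\omega(\theta)=\theta-\theta^*$ and $\Lambda=1$.

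The next condition is the one-sided Lipschitz property used in [1]. We need it only for the standard form of (7).

**Assumption 3.** There is $k\in[0,G\Lambda/D]$ such that $\langle h(x)-h(y),x-y\rangle\ge-k|x-y|^2$ on $\Theta$.

The upper bound on $k$ can always be arranged by increasing $\Lambda$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and set*
$$t_j=j+10\Lambda,\qquad\alpha_j=\frac{10\Lambda}{t_j},\qquad\lambda_j=\frac{3\sqrt\Lambda\,D}{G\,t_j^{3/2}}.$$
*Then, for every $\beta\in(0,\infty]$ and $n\ge0$, the algorithm (7) satisfies*
$$\mathbb EU(\theta_n)-U_*\le12\,GD\sqrt{\frac\Lambda{n+10\Lambda}}+\frac{10\Lambda d}\beta.$$
*If Assumption 3 also holds, the same bound is valid for the standard form.*

For the converse, consider any algorithm that chooses $x_1,\dots,x_n\in\Theta$ sequentially and possibly at random, observes $H(x_j,X_j)$, and returns $\hat\theta\in\Theta$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all $G,D>0$, $\Lambda\ge1$ and $n\ge\Lambda^2$, there is a polytope $\Theta$ on which every such algorithm has*
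$$\mathbb EU(\hat\theta)-U_*\ge c\,GD\sqrt{\Lambda/n}$$
*for some problem satisfying Assumptions 1–3.*

Thus, for $\epsilon\lesssim GD/\sqrt\Lambda$, the dimension-free complexity of the class is of exact order $\Lambda G^2D^2/\epsilon^2$. SGHMC attains it whenever $\beta\ge20\Lambda d/\epsilon$.

The portfolio problem belongs to this class.

**Corollary 1.** *Problem (5)–(6) satisfies Assumptions 1 and 2 with*
$$G=\frac{3\sqrt\varrho}{1-\bar q},\qquad D=\frac2{\sqrt{1-\bar q}}+\varrho^2,\qquad\Lambda=2\varrho^{5/2}.$$
*Consequently, for $n\ge1$,*
$$\mathbb E\,\mathrm{CVaR}(g(w_n))-\min_{a\in A_N^\varrho}\mathrm{CVaR}(a)\le C\Big(\frac1{\sqrt n}+\frac N\beta\Big),$$
*where $C$ is polynomial in $\varrho$ and $(1-\bar q)^{-1}$ and does not depend on $N$.*

**Remark 1.** A step costs $\mathcal O(N)$ operations, so the total cost is $\mathcal O(N/\epsilon^2)$ for fixed $\varrho$ and $\bar q$. No density is assumed for the losses. For the softmax one could also work directly with the convex function (1). Theorem 1 applies equally when a convex formulation is unknown or does not exist.

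## 4 Comparison with SGLD

We allow $\lambda_j$ and $\beta_j$ in (3) to be arbitrary functions of the problem and of the history up to $\theta_j$. This includes annealing and, with $\beta_j=\infty$, stochastic gradient descent.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for every $L\ge1$ and $\epsilon\in(0,c)$, there are a problem in dimension $\mathcal O(L/\epsilon)$ and an initial point with the following properties.*

(i) *Assumptions 1 and 2 hold with $G=D=2$ and $\Lambda=3$, and $\nabla U$ is $L$-Lipschitz.*

(ii) *For every adaptive choice of $\lambda_j\in[0,1/L]$ and $\beta_j\in(0,\infty]$, the iterates of (3) satisfy*
$$\mathbb P\Big(U(\theta_j)-U_*\ge\epsilon/4\ \text{ for all }j\le cL\epsilon^{-3}\Big)\ge1-e^{-c/\epsilon}.$$

*If $\beta_j=\infty$ for all $j$, dimension two suffices.*

On this problem, Theorem 1 gives expected accuracy $\epsilon/8$ in $\mathcal O(\epsilon^{-2})$ steps, uniformly in $L$. For $L=1$ the standard form does so too. In that case (ii) covers all stepsizes up to $1$, which includes the range allowed in [1].

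**Remark 2.** The objective has shallow ripples, and the gradient is noisy on only one side of each ripple. SGLD spends more time on the quiet side, which creates a current that opposes the descent. The example is not a portfolio problem, so it does not conflict with the good performance of SGLD in the experiments of [1].

## 5 General changes of variables

Let $\Theta$ be compact and convex, and let $\Psi$ be a $C^1$ map from a neighbourhood of $\Theta$ to $\mathbb R^d$, with Jacobian $J$. Assume that, on $\Theta$, the map $\Psi$ is injective, $J$ is $L$-Lipschitz and $\|J^{-1}\|\le1/\mu$. Assume also that $\Psi(\Theta)$ is convex, with diameter $R$.

Let $U=F\circ\Psi$, where $F$ is now any convex function on a neighbourhood of $\Psi(\Theta)$. Suppose that $\mathbb E|H(\theta,X)|^2\le G^2$ and that $h=J^\top\zeta$ with $\zeta(\theta)\in\partial F(\Psi(\theta))$.

**Proposition 2.** *In this setting, Assumptions 1–3 hold with $D=R/\mu$ and $\Lambda=1+LR/\mu^2$. Hence the last iterate of the projected stochastic heavy ball method has expected excess risk at most $\epsilon$ once*
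$$n\ge144\Big(1+\frac{LR}{\mu^2}\Big)\frac{G^2R^2}{\mu^2\epsilon^2}.$$

The algorithm has no access to $\Psi$. Momentum gives a strict improvement even in this narrower class, and even without noise.

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds for every $n\ge3$ and $\lambda>0$. There is a problem as in Proposition 2, with $\Psi$ analytic, $H=h$ and $G,D,\Lambda\le C$, and an initial point for which (3) with $\lambda_j=\lambda$ and $\beta_j=\infty$ satisfies*
$$\min_{j\le n}U(\theta_j)-U_*\ge c\sqrt{\frac{\log n}n}.$$

## A Auxiliary lemmas

**Lemma 1.** *Let $U=F\circ\Psi$, where $\Psi$ is $C^1$ with Jacobian $J$ and $F$ is convex near $\Psi(\Theta)$. If $h=J^\top\zeta$ with $\zeta(\theta)\in\partial F(\Psi(\theta))$, then the identity in Assumption 1 holds.*

*Proof.* Put $x_t=x+t(y-x)$. The function $t\mapsto U(x_t)$ is Lipschitz. By convexity of $F$,
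$$U(x_{t+s})-U(x_t)\ge s\langle h(x_t),y-x\rangle+o(s)$$
for both signs of $s$. Its derivative therefore equals $\langle h(x_t),y-x\rangle$ wherever it exists. ∎

*Proof of Proposition 2.* Lemma 1 gives Assumption 1. Let $\theta^*$ be a minimizer and set
$$\omega(\theta)=J(\theta)^{-1}\big(\Psi(\theta)-\Psi(\theta^*)\big).$$
Then $|\omega|\le D$ and $\langle h,\omega\rangle=\langle\zeta,\Psi(\theta)-\Psi(\theta^*)\rangle\ge U-U_*$.

The curve $\Psi^{-1}((1-t)\Psi(\theta)+t\Psi(\theta^*))$ is continuous and lies in $\Theta$. By the inverse function theorem, its derivative at $t=0$ is $-\omega(\theta)$. This gives the normal cone condition. Next,
$$\omega(x)-\omega(y)=J(x)^{-1}\big(\Psi(x)-\Psi(y)\big)+J(x)^{-1}\big(J(y)-J(x)\big)\omega(y).$$
The right side has norm at most $(1+LD/\mu)|x-y|+\frac L{2\mu}|x-y|^2$. Subdividing the segment $[x,y]$ removes the quadratic term, so $\omega$ is $\Lambda$-Lipschitz.

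Finally, $|\zeta|\le G/\mu$, and therefore
$$U(y)\ge U(x)+\langle h(x),y-x\rangle-\frac{LG}{2\mu}|y-x|^2.$$
Exchanging $x$ and $y$ and adding gives Assumption 3 with $k=LG/\mu\le G\Lambda/D$. ∎

*Proof of Corollary 1.* Write $a=g(w)$. On $\Theta$ we have $|a|^2\le\max_ia_i\le\varrho/N$. Hence (6) gives
$$\mathbb E|H|^2\le\frac{1+4\varrho}{(1-\bar q)^2}\le G^2.$$
Lemma 1, with $\Psi(\theta)=(\eta,g(w))$, completes Assumption 1.

Let $(\eta^*,w^*)$ minimize (5), and put $a^*=g(w^*)$ and $Z(w)=\sum_ie^{w_i}$. Define
$$\omega=\big(\eta-\eta^*,\ \tilde\omega/\sqrt N\big),\qquad\tilde\omega_i=\frac{Z(w)}{Z(w^*)}\big(1-e^{w_i^*-w_i}\big)=\frac{Z(w)}{Z(w^*)}-\frac{a_i^*}{a_i}.$$
The Jacobian of $g$ is $\mathrm{diag}(a)-aa^\top$, and it maps $\tilde\omega$ to $a-a^*$. Convexity of $F$ then gives $\langle h,\omega\rangle\ge U-U_*$.

Each component of $\omega$ has the sign of the corresponding component of $\theta-\theta^*$. Since $\Theta$ is a box, the normal cone condition holds. Moreover, $|\tilde\omega_i|\le\varrho^2$, so $|\omega|\le D$. The Jacobian of $\tilde\omega$ in $w$ is $\mathrm{diag}(a_i^*/a_i)+\tilde\omega a^\top$, whose norm is at most $\varrho^2+\varrho^{5/2}$. Dividing both $w$ and $\tilde\omega$ by $\sqrt N$ preserves this bound. This proves Assumption 2.

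The minimum over $\eta$ in (1) is attained at a $\bar q$-quantile of $\langle a,X\rangle$. By Chebyshev's inequality, this quantile has modulus at most $(1-\bar q)^{-1/2}$. Thus $U_*=\min_{A_N^\varrho}\mathrm{CVaR}$. Since $\mathrm{CVaR}(g(w))\le U(\theta)$, the bound follows from Theorem 1. ∎

## B Preliminary estimates

Work under the hypotheses of Theorem 1, and define
$$E_j=\mathbb EU(\theta_j)-U_*,\qquad P_j=\mathbb E|p_j|^2,\qquad W_j=\mathbb E\langle v_j,\omega(\theta_j)\rangle,\qquad b_j=1/\lambda_j,$$
with $\theta_{-1}=\theta_0$ and $P_{-1}=0$. Put $k'=0$ when the $u_j$ are uniform, and $k'=k$ for the standard form.

The assumptions imply that $|h|\le G$, that $U$ is $G$-Lipschitz and that $0\le U-U_*\le GD$. Each $P_j$ is finite, by induction. Since projection is nonexpansive, $|v_{j+1}|\le|p_j|$. Thus
$$\mathbb E|v_{j+1}|^2\le P_j,\qquad|W_{j+1}|\le D\sqrt{P_j},\qquad W_0=0.\tag{8}$$
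Let $\bar h_j$ be the conditional mean, given the past, of the stochastic gradient used in $p_j$. It equals $\int_0^1h(\theta_j-uv_j)\,du$, or $h(\theta_j)$ for the standard form.

**Lemma 2.** *For all $j\ge0$,*
$$t_j(E_j-E_{j-1})\le\frac{t_j}2(b_j+k')P_{j-1}-\Big(\frac{t_j}2+10\Lambda\Big)b_jP_j+\frac{t_j\lambda_jG^2}2+\frac{10\Lambda d}\beta.$$

*Proof.* We claim that
$$\langle\bar h_j,v_j\rangle\ge U(\theta_j)-U(\theta_{j-1})-\frac{k'}2|v_j|^2.$$
For uniform $u_j$, this is the identity in Assumption 1. For the standard form, integrate
$$\langle h(\theta_j),v_j\rangle\ge\langle h(\theta_j-uv_j),v_j\rangle-ku|v_j|^2$$
over $u\in[0,1]$. Expanding the square in (7) now gives
$$(1+2\alpha_j)P_j\le(1+k'\lambda_j)P_{j-1}-2\lambda_j(E_j-E_{j-1})+\lambda_j^2G^2+\frac{2\alpha_j\lambda_jd}\beta.$$
Multiply by $t_jb_j/2$ and use $t_j\alpha_j=10\Lambda$. ∎

**Lemma 3.** *For all $j\ge0$,*
$$E_j\le b_j\big(W_j-(1+\alpha_j)W_{j+1}\big)+\Lambda b_j(P_{j-1}+2P_j)+\Lambda\lambda_jG^2.$$

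*Proof.* The vector $p_j-v_{j+1}$ belongs to $N_\Theta(\theta_{j+1})$. By Assumption 2,
$$\langle v_{j+1},\omega(\theta_{j+1})\rangle\le\langle p_j,\omega(\theta_{j+1})\rangle\le\langle p_j,\omega(\theta_j)\rangle+\Lambda|p_j|^2.$$
Multiply by $1+\alpha_j\le2$ and take expectations:
$$(1+\alpha_j)W_{j+1}\le W_j-\lambda_j\mathbb E\langle\bar h_j,\omega(\theta_j)\rangle+2\Lambda P_j.$$
For every $y$ on the segment $[\theta_{j-1},\theta_j]$,
$$\langle h(y),\omega(\theta_j)\rangle\ge U(y)-U_*-\Lambda G|v_j|\ge U(\theta_j)-U_*-2\Lambda G|v_j|.$$
The same lower bound therefore holds for $\langle\bar h_j,\omega(\theta_j)\rangle$. Conclude with $2G|v_j|\le b_j|v_j|^2+\lambda_jG^2$ and (8). ∎

## C Proofs of main results

**Proof of Theorem 1.** Write $\lambda_j=\lambda t_j^{-3/2}$, where $\lambda=3\sqrt\Lambda D/G$. Add Lemmas 2 and 3 and sum over $0\le j\le n$. The left side telescopes to $t_{n+1}E_n-t_0E_0$. We collect the terms on the right.

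Since $t_j\ge10$, we have
$$b_j\le b_{j+1}\le\Big(1+\frac2{t_j}\Big)b_j\le\frac65b_j,\qquad t_{j+1}b_{j+1}-t_jb_j\le\frac52b_{j+1}\le3b_j.$$
Also $k'\le G\Lambda/D$ implies
$$\frac{k't_{j+1}\lambda_j}2\le\frac{3.3\,\Lambda^{3/2}}{2\sqrt{t_j}}\le\Lambda.$$

For $j<n$, the coefficient of $P_j$ is therefore
$$\frac{t_{j+1}b_{j+1}-t_jb_j}2+\frac{k't_{j+1}}2+\Lambda b_{j+1}-8\Lambda b_j\le-4\Lambda b_j.$$
The coefficient of $W_{j+1}$ is $b_{j+1}-(1+\alpha_j)b_j$, which lies in $[-\alpha_jb_j,0]$. By (8), these two terms contribute at most
$$b_j\big(\alpha_jD\sqrt{P_j}-4\Lambda P_j\big)\le\frac{b_j\alpha_j^2D^2}{16\Lambda}=\frac{25\Lambda D^2}{4\lambda\sqrt{t_j}}.$$
The terms in $P_n$ and $W_{n+1}$ contribute at most
$$b_n\Big(2D\sqrt{P_n}-\frac{t_n}2P_n\Big)\le\frac{2D^2\sqrt{t_n}}\lambda.$$
The terms in $G^2$ are $(t_j/2+\Lambda)\lambda_jG^2\le0.6\,\lambda G^2/\sqrt{t_j}$.

Using $\sum_{j\le n}t_j^{-1/2}\le2\sqrt{t_n}$ and $t_0E_0\le GD\sqrt{10\Lambda t_n}$, we obtain
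$$t_{n+1}E_n\le\Big(GD\sqrt{10\Lambda}+\frac{15\Lambda D^2}\lambda+1.2\,\lambda G^2\Big)\sqrt{t_n}+\frac{10\Lambda d(n+1)}\beta.$$
The bracket equals $(\sqrt{10}+8.6)GD\sqrt\Lambda<12GD\sqrt\Lambda$. Division by $t_{n+1}$ completes the proof. ∎

**Proof of Theorem 2.** Set
$$T=\max\{1,\lfloor\Lambda/2000\rfloor\},\qquad p=\frac T{8n},\qquad M=4(n+1)T.$$
Since $n\ge\Lambda^2\ge T^2$, we have $p\le1/T$.

*Step 1: the problem.* Let $\Theta=(A_M)^T$, with points $x=(x^1,\dots,x^T)$. Choose $s_1,\dots,s_T$ independently and uniformly from $\{1,\dots,M\}$. Put $y_i=\langle x^i,\mathbf e_{s_i}\rangle$, $y_0=1$ and $\psi(t)=(2t-1)_+^2$. Define
$$U=\sum_{i=1}^Tf_i,\qquad f_i=1-\psi(y_{i-1})y_i,\qquad f_{T+1}=0.$$
Then $0=U_*\le U\le T$, $|\nabla U|^2\le25T$ and $|\nabla f_i|^2\le17$. The gradient of $U$ is $16$-Lipschitz.

Let $\iota(x)=\max\{0\le i\le T:y_i>1/2\}$. Note that $\nabla f_i(x)=0$ for $i>\iota(x)+1$. For a Bernoulli variable $X$ with mean $p$, set
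$$H(x,X)=\sum_{i\le\iota(x)}\nabla f_i(x)+\frac Xp\nabla f_{\iota(x)+1}(x).\tag{9}$$
Then $h=\nabla U$ and $\mathbb E|H|^2\le25T+17/p\le42/p=:G_0^2$.

*Step 2: the field.* If $T=1$, then $U$ is affine, and we take $\omega=x-\mathbf e_{s_1}$ and $k=0$. For $T\ge2$, put
$$r_i=\psi(y_{i-1})(1-y_i),\qquad\kappa_i=20+\frac{16T\,r_i}{\max\{|r|,1/16\}},\qquad\omega^i=\kappa_i(x^i-\mathbf e_{s_i}).$$
The normal cone condition holds because $\kappa_i\ge0$. Since $\partial U/\partial y_i\le-\psi(y_{i-1})$, we have $\langle\nabla U,\omega\rangle\ge\langle\kappa,r\rangle$. There are two cases.

- If all $y_i\ge3/4$, then $U\le5\sum_i(1-y_i)\le20\sum_ir_i\le\langle\kappa,r\rangle$.
- Otherwise, the first $i$ with $y_i<3/4$ has $r_i\ge1/16$. Then $\langle\kappa,r\rangle\ge16T|r|\ge T\ge U$.

We have $|\kappa|\le36T$, so $|\omega|\le51T=:D_0$. The map $r$ is $5$-Lipschitz. The vector $r/\max\{|r|,1/16\}$ is the projection of $16r$ onto the unit ball, so $\kappa$ is $1280T$-Lipschitz. Hence $\omega$ is Lipschitz with constant $(1280\sqrt2+36)T\le2000T\le\Lambda$. Also $16D_0\le G_0\Lambda$. Thus Assumptions 1–3 hold with constants $(G_0,D_0,\Lambda)$ for every $T\ge1$.

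*Step 3: progress is slow.* Regard the output as query number $n+1$, and let $S_j=X_1+\dots+X_j$. Consider an auxiliary run in which query $j+1$ is answered by (9) with $\iota$ replaced by
$$\iota'=\max\{0\le i\le\min(S_j,T):y_i>1/2\}.$$
Condition on the algorithm's random seed and on all the $X_j$. By induction, the first $j$ answers in this run depend only on the $s_i$ with $i\le S_j$. The same is then true of query $j+1$.

A point of $A_M$ has at most one coordinate above $1/2$. For each $i>S_j$, that query therefore has $y_i>1/2$ with probability at most $1/M$. By a union bound, with probability at least $3/4$ we have $\iota=\iota'$ at all $n+1$ queries. On this event the auxiliary and true runs agree, and $\iota(\hat\theta)\le S_n$.

Markov's inequality gives $\mathbb P(S_n>T/2)\le1/4$. Since $f_i\ge1/2$ for $\iota<i\le T$, we have $U(\hat\theta)\ge T/4$ with probability at least $1/2$. Hence $\mathbb EU(\hat\theta)\ge T/8$ for some fixed $s$.

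*Step 4: scaling.* Multiply lengths by $D/D_0$ and gradients by $G/G_0$. This preserves $\Lambda$ and Assumption 3. The expected error is then at least
$$\frac{GD}{G_0D_0}\cdot\frac T8=\frac{GD}{408}\sqrt{\frac T{336n}}.$$
Since $T\ge\Lambda/4000$, the theorem follows. ∎

## D Lower bounds without momentum

**Proof of Theorem 3.**

*Step 1: the problem.* Fix a smooth $2\pi$-periodic function $\chi$ with $\chi'(t)=8$ whenever $\cos t\ge-1/2$. Let $K$ be a large absolute constant, and set
$$\delta=K\epsilon/L,\qquad m=\lceil7/\delta\rceil,\qquad f(s)=\epsilon\delta\,\chi(s/\delta).$$
After fixing $K$, we take $\epsilon$ small enough that $\delta$ is small and $|f|\le\epsilon/2$.

For $\theta=(x,Y)\in\mathbb R\times\mathbb R^m$, write $z=|Y|^2$ and $s=x-z$. Let $\Theta=\{z\le1\}$ and, for a standard normal variable $X$, define
$$U(\theta)=z\big(\epsilon+f(s)\big),\qquad H(\theta,X)=\nabla U(\theta)+\mathbb 1_{\{\cos(s/\delta)<-1/2\}}\,(X,0).$$
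Then $U\ge\epsilon z/2$ and $U_*=0$. On $\Theta$ we have $|\nabla U|\le C\epsilon\le1$ and $\|\nabla^2U\|\le C(\epsilon+L/K)\le L$, where $C$ depends only on $\chi$.

Take $\omega=(z,Y/2)$. The derivatives of $z$ and $s$ along $\omega$ are $z$ and $0$, so $\langle\nabla U,\omega\rangle=U$. On $\Theta$, this field is bounded by $2$, is $3$-Lipschitz and satisfies the normal cone condition. This proves (i).

Start from any point with $z=1$. On all of $\mathbb R^{1+m}$, define
$$\mathcal V(\theta)=e^{-z/\delta}\phi(s/\delta),\qquad\phi(t)=4-\cos t.$$
Note that $3\le\phi\le5$ and $|\phi'/\phi|\le1/3$. We estimate the change of $\mathcal V$ in one step from a point with $1/2\le z\le1$. We condition on the past, so that $\lambda\le1/L$ and $\beta$ are fixed.

*Step 2: the gradient step.* The point $\theta-\lambda\nabla U(\theta)$ has coordinates
$$x'=x-\lambda zf'(s),\qquad z'=z(1+2\lambda r)^2,\qquad\text{where }r=zf'(s)-\epsilon-f(s).$$

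Suppose first that $\cos(s/\delta)\ge-1/2$. Then there is no gradient noise, $f'(s)=8\epsilon$ and $r\ge5\epsilon z$. Hence
$$z'-z\ge20\lambda\epsilon z^2\ge8\lambda\epsilon z=|x'-x|.$$
Thus $s$ changes by at most $2(z'-z)$, and $\log\mathcal V$ changes by at most $-(z'-z)/(3\delta)\le0$.

Suppose next that $\cos(s/\delta)<-1/2$. For each value of $X$, the deterministic displacement changes $\log\mathcal V$ by at most $C_1\lambda\epsilon/\delta$, where $C_1$ depends only on $\chi$. For $K\ge30C_1$, this is at most $\lambda L/30$. The gradient noise acts through
$$\mathbb E\,\phi\Big(\frac{s-\lambda X}\delta\Big)=4-e^{-\lambda^2/(2\delta^2)}\cos\frac s\delta\le\phi\Big(\frac s\delta\Big)\Big(1-\frac1{30}\min\Big\{\frac{\lambda^2}{\delta^2},1\Big\}\Big),$$
where we used $1-e^{-u/2}\ge\min\{u,1\}/3$. Since $\lambda L\le1$, we have
$$\lambda L-\min\{\lambda^2/\delta^2,1\}\le L^2\delta^2/4.$$
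In both cases, therefore,
$$\mathbb E\,\mathcal V\big(\theta-\lambda H(\theta,X)\big)\le e^{L^2\delta^2}\mathcal V(\theta).\tag{10}$$

*Step 3: Langevin noise and projection.* On functions of $(x,z)$, the Laplacian acts as $\partial_x^2+4z\partial_z^2+2m\partial_z$. We have $\phi''\le1$, $\phi+2\phi'+\phi''\le6$ and $\phi+\phi'\ge2$. Hence
$$\Delta\mathcal V\le\frac{1+24z-4m\delta}{\delta^2}\,e^{-z/\delta}\le\frac{24(z-1)}{\delta^2}\,e^{-z/\delta}\le\frac9\delta\,e^{-1/\delta}.$$
For $\tau\le1$ and every $\theta\in\mathbb R^{1+m}$, the heat equation gives
$$\mathbb E\,\mathcal V(\theta+\tau\xi)\le\mathcal V(\theta)+5\delta^{-1}e^{-1/\delta}.\tag{11}$$
For $\tau>1$, a Gaussian integral bounds the left side by $5(1+2\tau^2/\delta)^{-m/2}\le5e^{-1/\delta}$. So (11) holds for every $\tau$.

The projection either does nothing or produces a point with $z=1$. It therefore increases $\mathcal V$ by at most $5e^{-1/\delta}$.

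*Step 4: conclusion.* Let $\sigma$ be the first time at which $z<1/2$. By (10), (11) and the bound for the projection,
$$\mathbb E\,\mathcal V(\theta_{n\wedge\sigma})\le e^{nL^2\delta^2}(5+10n/\delta)\,e^{-1/\delta}.$$
On $\{\sigma\le n\}$ we have $\mathcal V(\theta_\sigma)\ge3e^{-1/(2\delta)}$. For $n\le1/(4L^2\delta^3)=L/(4K^3\epsilon^3)$ and small $\delta$, it follows that
$$\mathbb P(\sigma\le n)\le3\delta^{-4}e^{-1/(4\delta)}\le e^{-1/(8\delta)}.$$
Before time $\sigma$ we have $U\ge\epsilon/4$, which proves (ii). The size of $m$ was used only in (11), so $m=1$ suffices when there is no Langevin noise. ∎

**Proof of Theorem 4.** Convex examples handle the extreme stepsizes.

- If $\lambda\le(n\log n)^{-1/2}$, take $U(z)=\frac z2\sqrt{\log n/n}$ on $[0,1]$ and start at $1$. The first $n$ iterates stay in $[1/2,1]$.
- If $\lambda\ge1/4$, take $U(z)=|z|$ on $[-1/8,1/8]$ and start at an endpoint. The iterates alternate between the endpoints.

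In the remaining case, let $m=\lceil1/\lambda\rceil$ and define a skew-symmetric $m\times m$ matrix by
$$A_{il}=\frac1{m\sin(\pi(i-l)/m)},\qquad i\ne l.$$
The Montgomery–Vaughan inequality [24] states that, for real points $x_i$ that are $\delta$-separated modulo one and for complex $u_i$,
$$\Big|\sum_{i\ne l}\frac{u_i\bar u_l}{\sin\pi(x_i-x_l)}\Big|\le\frac1\delta\sum_i|u_i|^2.$$
Since $A$ is normal, this gives $\|A\|\le1$. On $\Theta=\{x\in\mathbb R^m:|x|\le1\}\times[-1,1]$, set
$$\Psi(x,z)=(e^{zA}x,z),\qquad U(x,z)=\|e^{zA}x\|_\infty+\epsilon z,\qquad\epsilon=\frac\lambda{2m}\sum_{l=1}^{m-1}\frac1{\sin(\pi l/m)}.$$
Then $\frac\lambda{2\pi}\log m\le\epsilon\le1$. The map $\Psi$ is a bijection of $\Theta$. Its first two derivatives and its inverse Jacobian are bounded by absolute constants. Hence $G,D,\Lambda\le C$.

Consider the cycle of $2m$ distinct sign vectors obtained from $(1,\dots,1)$ by flipping the coordinates $1,\dots,m,1,\dots,m$ in turn. Let $\sigma$ be one of them, and let $i$ be the next coordinate to flip. At $(x,z)=(\lambda\sigma/2,0)$, choose the subgradient $\sigma_i\mathbf e_i$ of $\|\cdot\|_\infty$. The $x$-component of $h$ is then $\sigma_i\mathbf e_i$.

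We have $\sigma_i\sigma_l=-1$ for $l<i$ and $\sigma_i\sigma_l=1$ for $l>i$. The $z$-component of $h$ is therefore
$$\epsilon+\frac\lambda2\sum_{l\ne i}A_{il}\sigma_i\sigma_l=\epsilon-\frac\lambda2\sum_{l\ne i}|A_{il}|=0.$$
One step thus flips coordinate $i$ and keeps $z=0$. Started on the cycle, the method remains on it, with $U=\lambda/2$, whereas $U_*=-\epsilon$.

Finally, $\lambda\log(1/\lambda)$ increases on $(0,1/4]$ and $\lambda>(n\log n)^{-1/2}$. Hence $\epsilon\ge\frac1{4\pi}\sqrt{\log n/n}$. ∎

## E Hardness of the regularized problem

**Proof of Proposition 1.** We reduce from 2-in-4 satisfiability. An instance is a list of quadruples $S$ of indices in $\{1,\dots,m\}$. One asks for signs $\sigma_i$ with $\sum_{i\in S}\sigma_i=0$ for every $S$. This problem is NP-complete by Schaefer's dichotomy theorem [25]. Implied constants below depend only on $\bar q$.

*Step 1: a double well.* Let $K=2^{20}$, and define
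$$\mathcal S=\{u\in\mathbb R^3:e^{u^+}+e^{u^-}=Ke^{u^0}\},\qquad\mu=\min_{u\in\mathcal S}|u|^2,\qquad y(u)=\frac{e^{u^+}-e^{u^-}}{e^{u^+}+e^{u^-}}.$$
The segment from the origin to $(u^+,u^-,u^0)=\frac12(\log K,0,-\log K)$ crosses $\mathcal S$. Hence $\mu\le200\log^22<97$.

If $u\in\mathcal S$ and $|y(u)|\le1/2$, then $u^++u^--2u^0\ge2\log(K/4)$. By the Cauchy–Schwarz inequality,
$$|u|^2\ge216\log^22\ge\mu+7.\tag{12}$$

*Step 2: the market.* Use $N=3m$ assets, with weights $a_i^+,a_i^-,a_i^0$. Consider the linear forms
$$\frac{a_i^++a_i^-}K-a_i^0,\qquad a_i^0-a_1^0,\qquad\frac14\sum_{i\in S}(a_i^+-a_i^-),$$
for all indices $i$ and all quadruples $S$. Call them $\ell_1,\dots,\ell_R$.

Let $p=\min\{\bar q,1-\bar q\}$. Let $X$ equal plus or minus the coefficient vector of $\ell_r$, each with probability $p/R$, and let $X=0$ with the remaining probability. Zero is then a $\bar q$-quantile of every portfolio loss, so
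$$V(\eta,w)\ge V(0,w)=\frac p{(1-\bar q)R}\sum_{r=1}^R|\ell_r(g(w))|+\gamma|w|^2.$$
Take $\gamma=c/(Rm^3)$, where $c>0$ is a small rational constant.

*Step 3: decoding.* Suppose that the instance has a solution $\sigma$. Give every triple of logits the same minimizer of $|u|^2$ on $\mathcal S$, exchanging $u^+$ and $u^-$ when $\sigma_i=-1$. All the forms vanish, so $\inf V\le\gamma m\mu$.

Now let $V(\eta,w)\le\inf V+2\gamma$, and put $a=g(w)$. Then
$$|w|^2\le m\mu+2,\qquad\max_r|\ell_r(a)|=\mathcal O(c/m^2).$$
Since the weights sum to one, the first two families of forms give
$$a_i^0=\frac{1+\mathcal O(c/m)}{(K+1)m},\qquad a_i^++a_i^-=\frac{K\big(1+\mathcal O(c/m)\big)}{(K+1)m}.$$
Let $y_i$ be the value of $y$ at the $i$-th triple of logits. Changing $w_i^0$ by $\mathcal O(c/m)$ moves this triple onto $\mathcal S$ and leaves $y_i$ unchanged. If some $|y_i|\le1/2$, then (12) would give $|w|^2\ge m\mu+7-\mathcal O(c)$. This is impossible for small $c$, so $1/2<|y_i|\le1$ for every $i$.

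The third family of forms gives $|\sum_{i\in S}y_i|=\mathcal O(c/m)<1/2$. If three of the four terms had the same sign, this modulus would exceed $1/2$. Thus $\sigma_i=\operatorname{sign}(w_i^+-w_i^-)$ solves the instance.

Run the supposed algorithm with $\epsilon=\gamma$. By Markov's inequality, it returns such a point with probability at least $1/2$. Since $1/\gamma$ is polynomial in the size of the instance and a solution can be checked, this implies $\mathrm{NP}=\mathrm{RP}$. ∎
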